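# THE WORST CASE ERROR OF FINITE HORIZON APPROXIMATIONS FOR RATIONAL INFINITE HORIZON LINEAR PROGRAMS AT INTERIOR STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grinold approximated a stationary discounted infinite horizon linear program by $T$ period programs whose values converge to the true value. This paper shows how slow the convergence can be. For every $d\ge2$ there is a rational program with $d$ rows and $d+1$ columns that meets all of Grinold's assumptions and has error at least $c/\log^{(d-2)}T$ at an open set of initial states. Here $\log^{(k)}$ is the $k$ times iterated logarithm. Conversely, suppose a rational program meets those assumptions and its carry-over matrix has rank $d$. Then the error is $O(1/\log^{(d+5)}T)$ at each state in the relative interior of the domain of the value function.

## 0. INTRODUCTION

This paper asks how many periods of a long range planning model must be retained to approximate its value. The model is that of Grinold [4]. Given an initial state $s$ and a discount factor $0<\alpha<1$, the problem is

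$$\text{maximize }\sum_0^\infty\alpha^tpx_t\quad\text{subject to}\quad Ax_0=s,\quad Ax_t=b+Kx_{t-1},\quad x_t\ge0. \tag{1}$$

A plan is *$\alpha$-convergent* if $\sum\alpha^t|x_t|<\infty$. Let $V(s)$ be the supremum over feasible $\alpha$-convergent plans, and let $\operatorname{dom}V$ be the set of states that have such a plan.

The $T$ period approximation, now called the dual equilibrium approximation, maximizes $\sum_0^T\alpha^tpx_t$. It keeps the constraints of (1) for $t<T$ and ends with

$$(A-\alpha K)x_T=\frac b{1-\alpha}+Kx_{T-1},\qquad x_T\ge0. \tag{2}$$

Its value is $V^T(s)$. Theorem 2 of [4] states that $V^T(s)\to V(s)$, but gives no rate.

Discounting suggests an error like $\alpha^T$. The main conclusions below are quite different.

1. The horizon needed for accuracy $\varepsilon$ can be a tower of exponentials over $c/\varepsilon$, of height $\operatorname{rank}K-2$. In one example with six rows and seven columns, $V(s)=1$ while $V^T(s)\ge2$ for all $1\le T\le2^{65536}$.
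2. For rational data and relative interior states, a tower of height $\operatorname{rank}K+5$ over $C/\varepsilon$ always suffices.

The first conclusion concerns this approximation scheme, not all algorithms. In the second, $C$ depends on the data and the state and is not estimated. Nothing is asserted about upper bounds for irrational data or boundary states.

Section one lists the assumptions and the classical tools. Section two gives the example. Section three reduces the upper bound to an estimate on prices, which sections four to six prove. The appendix holds two lemmas on difference equations.

Convergence is established in [4], [5] and, for convex programs, in [6]. Walker [11] uses such approximations to evaluate end effects. I know of no earlier rate in the generality of [4], and of no lower bound of the present kind. Ahmadi and Günlük [1] show that truncated feasible sets need not converge finitely. D'Costa et al. [2] bound the time for a deterministic linear system to leave a compact set that every orbit leaves. Their sharp bound is doubly exponential in the dimension.

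The closest work in method is that of Karimov, Ouaknine and Worrell [7], who decide whether a polyhedral relation has any infinite run. Like section four, they proceed from one growth rate to the next and remove the constraints that a polynomial run makes slack. The additional task here is to approximate a given long run, with a quantitative bound. The patching step in lemma 6 follows the local to global idea of [3].

Vector inequalities are componentwise. The $j$th coordinate of $z_t$ is $z_j(t)$. The shift is $(\sigma z)_t=z_{t+1}$. Applying a fixed polynomial in $\sigma$ shortens a finite sequence by a bounded number of terms; such losses, and roundings of horizons, are ignored. The iterates $\exp^{(k)}$ and $\log^{(k)}$ use base two. The letters $C$ and $c$ denote positive constants that may change from line to line. Equation (2) of section four is cited as (4:2).

## 1. ASSUMPTIONS

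The assumptions of [4] are as follows.

**I:** $s\in\operatorname{dom}V$.

**II:** For each $0<\lambda\le\alpha$, some $u$ satisfies $u(A-\lambda K)>p$.

**III:** One of three side conditions holds. The first of them, III(i), is II at $\lambda=0$.

Under these assumptions, theorem 1 of [4] shows that nothing is lost by considering only $\alpha$-convergent plans. The example satisfies I, II and III(i). The upper bound uses only I and the case $\lambda=\alpha$ of II.

Four classical results are used.

*Tucker's theorem* (a consequence of Farkas' lemma [9]). Over an ordered field, any subspace contains an $x\ge0$, and its orthogonal complement an $a\ge0$, with $x+a>0$. The supports of $x$ and $a$ are complementary. In particular, a subspace with no strictly positive vector is orthogonal to a nonzero nonnegative vector (*Gordan's theorem*).

*Hoffman's bound* [9]. Consider a feasible system of linear inequalities in $k$ variables with bounded integer coefficients. A point that violates each inequality by at most $\varepsilon$ is within $e^{O(k\log k)}\varepsilon$ of a solution.

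*Bernstein's theorem* [8]. A polynomial that is positive on $(\rho,1)$ is, for every large $r$, a nonnegative combination of the polynomials $(1-\sigma)^l(\sigma-\rho)^{r-l}$, $0\le l\le r$.

*Liouville's inequality* [10]. Fix nonzero algebraic numbers $\chi_i$ and a polynomial $f$ with algebraic coefficients. Every nonzero value $f(\prod\chi_i^{e_i})$ with integers $|e_i|\le N$ has modulus at least $e^{-CN}$.

## 2. A SLOWLY CONVERGENT PROGRAM

Let $d\ge2$ and $\rho_i=2^{1-i}$. A decision is $x=(g_1,\dots,g_d,w)$. Put $b=0$, $px=w$, and

$$\begin{aligned}(Ax)_1&=g_1+w,&(Kx)_1&=g_1,\\(Ax)_i&=g_i-w,&(Kx)_i&=\rho_i(g_i-2w),\qquad 2\le i\le d.\end{aligned}$$

Then $\operatorname{rank}K=d$. Eliminating $g$ gives

$$s_i(t+1)=\rho_i\,(s_i(t)-w_t),\qquad 0\le w_t\le s_1(t),\qquad s_i(t)+w_t\ge0\quad(i\ge2). \tag{1}$$

Each unit of output $w$ uses one unit of each of $d$ stocks, which depreciate at different rates. Any stock but the first may be overdrawn, provided the debt carried into a period does not exceed that period's output.

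**Theorem 1:**

For every $0<\alpha<1$ this program satisfies II and III(i). For $s\ge0$ it satisfies I, and $V(s)=\min_is_i$. Suppose $s>0$ and $\kappa=\min_{i<d}s_i-s_d>0$. Then for every integer $N\ge1$,

$$V^T(s)-V(s)\ \ge\ \frac{\kappa}{N+2+1/(1-\alpha)}\qquad\text{for }1\le T\le\exp^{(d-2)}(N). \tag{2}$$

**Proof:**

The vector $u=(d+1,1,\dots,1)$ satisfies $u(A-\lambda K)>p$ for $0\le\lambda\le\alpha$. The plan $w_t=0$ gives I. From (1),

$$s_i(t)=\rho_i^t\Big(s_i-\sum_{\tau<t}\rho_i^{-\tau}w_\tau\Big). \tag{3}$$

Suppose an infinite plan has $s_i(t)<0$ for some $i\ge2$. By (1), $s_i(\tau+1)\le\rho_{i-1}s_i(\tau)$ for all $\tau\ge t$, so $w_\tau\ge c\rho_{i-1}^\tau$. By (3), stock $i-1$ eventually becomes negative. Repeating the argument makes stock 1 negative, which is infeasible. Thus no stock is ever overdrawn, and $\sum w_t\le\min s_i$. Producing $\min s_i$ at time zero attains this bound.

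Let $\varepsilon$ be the right side of (2). Define

$$t_d=0,\qquad t_{d-1}=N,\qquad t_i=2^{t_{i+1}}\quad(1\le i\le d-2).$$

Let $r_0=\varepsilon$, and let $r_{t+1}=\rho_ir_t$ for $t_{i+1}\le t<t_i$. Take $w_0=s_d+\varepsilon$ and $w_t=r_t$ for $1\le t\le t_1$.

For $i<d$ and $t\le t_i$ we have $\rho_i^{-t}r_t\le\varepsilon2^{-\min(t,t_{i+1})}$. Therefore

$$\sum_{t<t_i}\rho_i^{-t}w_t\le s_d+2\varepsilon+\varepsilon2^{-t_{i+1}}t_i\le s_d+(N+2)\varepsilon\le s_i-\frac\varepsilon{1-\alpha}.$$

Hence $s_i(t)\ge0$ for $t\le t_i$, and $s_1(t)\ge\varepsilon/(1-\alpha)$ for $t\le t_1$.

For $i\ge2$,

$$s_i(t+1)+w_{t+1}=\rho_i(s_i(t)+w_t)+(w_{t+1}-\rho_{i-1}w_t).$$

The last bracket is nonnegative when $t\ge\max(t_i,1)$. Also $s_d(1)+w_1=\rho_d\varepsilon>0$. Thus (1) holds through time $t_1$.

At the terminal time $T\le t_1$, use the output $w=w_T/(1-\alpha)$. Constraint (0:2) reads

$$(1-\alpha)g_1=s_1(T)-w,\qquad(1-\alpha\rho_i)g_i=s_i(T)+(1-2\alpha\rho_i)w\quad(i\ge2).$$

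The right sides are nonnegative because $w_T\le\varepsilon$ and $2\rho_i\le1$. So $V^T(s)\ge w_0=V(s)+\varepsilon$. ||

Taking $N=\lceil\log^{(d-2)}T\rceil$ gives the lower bound in the abstract. The numerical example has $d=6$, $\alpha=\tfrac12$, $s=(7,7,7,7,7,1)$ and $N=2$. Note that all feasible plans are bounded and that $V$ is linear near $s$.

## 3. THE UPPER BOUND

**Theorem 2:**

Let $A,K,b,p,\alpha$ be rational, let II hold at $\lambda=\alpha$, and let $d=\operatorname{rank}K$. For each $s$ in the relative interior of $\operatorname{dom}V$ there is a $C$ such that, for all large $T$,

$$0\le V^T(s)-V(s)\le C/\log^{(d+5)}T.$$

The theorem follows from a statement about homogeneous systems. A *trajectory* is a finite or infinite sequence, real or complex, with $Az_{t+1}=Kz_t$. A *price system* consists of finitely supported sequences of rows $v_t\ge0$ $(t\ge0)$ and $\pi_t$ $(t\ge1)$ such that

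$$\pi_tA=v_t+\pi_{t+1}K\quad(t\ge1),\qquad u:=v_0+\pi_1K,\qquad|u|\le1.$$

Write $\langle z\rangle_0=uz_0$, and $\langle z\rangle_t=\pi_tAz_t$ for $t\ge1$. This is the value of the stock held at time $t$. Along a trajectory,

$$\langle z\rangle_t-\langle z\rangle_{t+1}=v_tz_t. \tag{1}$$

In particular, $\langle z\rangle_n=\sum_{t\ge n}v_tz_t$ if $z$ is a trajectory on $[n,\infty)$.

**Proposition 1:**

Let $A$ and $K$ be rational, with $\operatorname{rank}K\le r$. Suppose that all nonnegative trajectories satisfy $|y_t|\le C|y_0|$, and that there is a nonzero nonnegative constant trajectory. Then, for large $T$, every price system and every nonnegative trajectory $y$ on $[0,T]$ with $|y_0|\le1$ satisfy

$$uy_0\ge-C/\log^{(r+3)}T.$$

**Proof of theorem 2 from proposition 1:**

Choose a rational $\bar u$ with $\bar c=\bar u(A-\alpha K)-p>0$. Sum the constraints with weights $\alpha^t$. For $\alpha$-convergent plans and for $T$ period plans alike, this gives

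$$\sum\alpha^tpx_t=\bar us+\frac{\alpha\bar ub}{1-\alpha}-\sum\alpha^t\bar cx_t.$$

Let $U(s)$ and $U^T(s)$ be the infima of the last sum in the two problems. Then $V^T-V=U-U^T$. This is nonnegative, since the tail of an infinite plan can be aggregated into $x_T$.

Consider vectors $y_t=(\tilde x_t,\eta_t,\beta_t)$ governed by

$$A\tilde x_{t+1}=\alpha K\tilde x_t+\alpha b\eta_t,\qquad\eta_{t+1}=\alpha\eta_t,\qquad\beta_{t+1}+\bar c\tilde x_{t+1}=\beta_t.$$

This system meets the hypotheses of proposition 1 with $r=d+2$; the constant trajectory is $(0,0,1)$. An optimal $T$ period plan gives the nonnegative trajectory

$$y_t=\Big(\alpha^tx_t,\ \alpha^t,\ \sum_{t<\tau\le T}\alpha^\tau\bar cx_\tau\Big),\qquad t<T.$$

Its initial vector is bounded, because $U^T(s)\le U(s)$.

Let $Y_S$ be the polyhedral cone of initial vectors of nonnegative trajectories on $[0,S]$. By Farkas' lemma, every $u$ in its dual cone with $|u|\le1$ comes from a price system. Proposition 1 therefore gives $\operatorname{dist}(y_0,Y_S)\le\varepsilon$ for every $S$, where $\varepsilon=C/\log^{(d+5)}T$. By compactness, an infinite nonnegative trajectory starts within $\varepsilon$ of $y_0$.

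Divide that trajectory by its coordinate $\eta_0=1+O(\varepsilon)$. The result is a feasible plan from a state $s'=s+O(\varepsilon)$, and it shows that $U(s')\le U^T(s)+O(\varepsilon)$. The convex function $U$ has a subgradient at $s$. Hence $U(s)\le U(s')+O(\varepsilon)$. ||

Sections four to six prove proposition 1. There, constants depend only on $A$ and $K$, and $T$ is large. By (1), $uy_0\ge\langle y\rangle_n$ for $n\le T$. The aim is to find times $n$ at which $\langle y\rangle_n$ is, on average, almost nonnegative.

To work *in units of* $\rho$ means to replace $z_t,v_t,\pi_t,K$ by $\rho^{-t}z_t,\rho^tv_t,\rho^t\pi_t,K/\rho$. This does not change $\langle z\rangle_t$.

## 4. RATES OF DECAY

This section sorts the coordinates into at most $r$ levels, according to their geometric rate of decay. Each level costs one logarithm.

For a set $I$ of coordinates, let $\mathcal N(I)$ be the module of polynomial combinations of the rows of $\sigma A-K$ that vanish outside $I$. Its members annihilate trajectories. Call $\rho>0$ *clear for* $I$ if some $a\in\mathcal N(I)$ has $a_j(\rho)>0$ for all $j\in I$. The module has finitely many generators with rational coefficients. So the clear numbers form an open set that is semialgebraic over the rationals.

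If $\rho$ is not clear, Gordan's theorem gives a nonzero $x\ge0$ on $I$ with $a(\rho)x=0$ for all $a\in\mathcal N(I)$. By lemma 5, $\rho^tx$ is then the $I$ part of a trajectory of size $O((1+t)^C\rho^t)$.

Level $i$ begins with a nonempty set $I_i$, an algebraic number $0<\rho_i\le1$ and a horizon $T_i$. The number $\rho_i$ is not clear for $I_i$, all slightly larger numbers are clear, and

$$y_j(t)=O\big((1+t)^C\rho_i^t\big)\qquad(j\in I_i,\ t\le T_i). \tag{1}$$

By the hypotheses of proposition 1, we can start with all coordinates, $\rho_1=1$ and $T_1=T$. By lemma 5, some trajectory $y^i$ agrees with $y$ on $I_i$ and obeys (1) in every coordinate. The next two steps are in units of $\rho_i$.

*Coordinates of polynomial size.* For $j\in I_i$ and small $\delta>0$, consider the program

$$\text{maximize }x_j\quad\text{subject to}\quad x_{I_i}\ge0,\quad|(A-(1-\delta)K)x|_\infty\le1. \tag{2}$$

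It is bounded because $1/(1-\delta)$ is clear. Solving it over the ordered field $\mathbb R(\delta)$ gives a solution, rational in $\delta$, that is optimal for all small $\delta$. Let $P_i$ be the set of $j$ for which the optimal value has a pole at $\delta=0$. Let $k_j+1$ be the order of that pole. The set $P_i$ is nonempty: take $x$ to be a small multiple of $\sum(1-\delta)^tz_t$, where $z$ is the trajectory that exists because $\rho_i$ is not clear.

For $\delta\ge T_i^{-1/2}$, a fixed multiple of $\sum_{t\le T_i}(1-\delta)^ty^i_t$ is feasible in (2). Hence, for $1\le L\le\sqrt{T_i}$,

$$\sum_{t\le L}y_j(t)=\begin{cases}O(L^{k_j+1}),&j\in P_i,\\O(1),&j\in I_i\setminus P_i.\end{cases} \tag{3}$$

Add the optimal solutions of (2) over all $j\in I_i$, and write $\lambda=1-\delta$. The principal part of the sum at $\lambda=1$ has the form $\sum\lambda^t\bar y_t$, with $\bar y_t$ polynomial in $t$. Its product with $A-\lambda K$ has no pole and is bounded at infinity, so the product is constant. Thus $\bar y$ is a trajectory. After a shift of time,

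$$\bar y_j(t)\ge c(1+t)^{k_j}\quad(j\in P_i),\qquad\bar y_j=0\quad(j\in I_i\setminus P_i). \tag{4}$$

*Summable coordinates.* Order $\mathbb R(\sigma)$ by sign just to the left of $\sigma=1$. Project the null space of $\sigma A-K$ on $I_i\setminus P_i$ and apply Tucker's theorem. This splits $I_i\setminus P_i$ into sets $\Lambda_i$ and $I_{i+1}$ with two properties:

- Some null vector $x^*(\sigma)$ is positive on $\Lambda_i$ and zero on $I_{i+1}$.
- Some member of $\mathcal N(I_{i+1})$ is positive on $I_{i+1}$.

If $I_{i+1}$ is empty, stop. Otherwise all numbers slightly below $1$ are clear for $I_{i+1}$. If all of $(0,1)$ is clear, stop as well. In the remaining case, let $\rho_{i+1}/\rho_i$ be the largest number in $(0,1)$ that is not clear. Then (3) and lemma 6 give (1) at level $i+1$, with $T_{i+1}=c\log T_i$.

**Lemma 1:**

The number $h$ of levels is at most $r$.

**Proof:**

Let $X_i$ consist of those vectors in the range of $K$ that equal $Az_0$ for some infinite trajectory $z$ vanishing on $I_i$. These subspaces increase with $i$. It suffices to show that $X_i\ne X_{i+1}$.

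Work in units of $\rho_i$. By (4), $A\bar y_1$ and $K\bar y_1$ lie in $X_{i+1}$. Suppose both lie in $X_i$, with trajectories $z'$ and $z''$. Then

$$(\bar y_1,z''_0,z''_1,\dots)-(z'_0,z'_1,z'_2,\dots)$$

is a trajectory, and it remains one when any number of zeros is put in front. Its $I_i$ part is a single nonzero nonnegative pulse. So every $a\in\mathcal N(I_i)$ satisfies $a(\rho)\bar y_1=0$ identically in $\rho$. This is impossible, because some number is clear for $I_i$. ||

Put $S=(\log T_h)^{1/2}$. Then $S\ge c(\log^{(h)}T)^{1/2}$.

Suppose $I_{h+1}$ is nonempty. Lemma 6 shows that $y=O(T_h^{-c})$ on these coordinates for $C\le t\le S$. By Hoffman's bound, we can replace $y$ by a nonnegative trajectory on $[0,S]$ in which these entries are exactly zero. The change is at most $e^{CS\log S}T_h^{-c}\le T_h^{-c/2}$. It affects neither (1), nor (3), nor the conclusion of proposition 1.

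Now choose the $y^i$ afresh on $[0,S]$, with $y^1=y$. Extend the $I_{h+1}$ part of $y$ by zeros; it is still annihilated by $\mathcal N(I_{h+1})$. By lemma 5 it is the $I_{h+1}$ part of an infinite trajectory $y^{h+1}$ of size $O((1+t)^C(\rho_h/2)^t)$. If $I_{h+1}$ is empty, put $y^{h+1}=0$. In either case, on $[0,S]$,

$$y=z^1+\dots+z^h+y^{h+1},\qquad z^i=y^i-y^{i+1}. \tag{5}$$

## 5. BOUNDS ON QUANTITIES AND PRICES

This section finds matching powers of $t$ that bound the quantities and prices at one level.

Fix $i$, work in units of $\rho_i$, and write $z,P,\Lambda$ for $z^i,P_i,\Lambda_i$. Let $H$ be the complement of $I_i$. Since $z$ vanishes on $I_{i+1}$, delete those columns. Let $Q(\sigma)$ be a polynomial matrix of full row rank, with real algebraic coefficients, that has the same row module as what remains of $\sigma A-K$. Trajectories are now the solutions of $Q(\sigma)z=0$. On $P\cup\Lambda$ we have $z=y-y^{i+1}$, so there the negative part of $z$ decays geometrically.

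Take $k_j$ to be a large integer for $j\in H$. For the moment take $k_j=-1$ for $j\in\Lambda$. Then

$$\sum_{t\le L}|z_j(t)|=O(L^{k_j+1})\quad(j\notin\Lambda,\ 1\le L\le S),\qquad\sum_{t\le S}(1+t)^{-k_j-1}|z_j(t)|=O(1)\quad(j\in\Lambda). \tag{1}$$

For $|\chi|=1$ put $D=1-\sigma/\chi$. A *kernel of scale $L$ at $\chi$* is a Laurent polynomial $\phi(\sigma)$ with exponents $O(L)$ such that, for each $l\ge0$, the coefficients of $D^l\phi$ are $O(L^{-1-l})$. The *standard* kernel is $\sum\psi_L(\tau)(\sigma/\chi)^\tau$. Here $\psi_L$ is the probability distribution obtained by sampling a fixed smooth bump, scaled to $[L/4,L/2]$.

Put $F_j=D^{k_j}z_j$, where negative powers are formed from the tail sum

$$D^{-1}f(t)=\sum_{t\le\tau\le S}\chi^{t-\tau}f(\tau).$$

By (1), $F_j$ is bounded for $j\in\Lambda$. For every $j$, and every kernel of scale $L$ with exponents in $[0,S/2]$, (1) gives

$$(\phi D^lF_j)(0)=O(L^{-l})\qquad(l\ge0). \tag{2}$$

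One more remark is needed. Let $X$ be $\chi^t$ times a polynomial of bounded degree, and let $\phi$ be the standard kernel of scale $S$. Newton's interpolation formula and downward induction on $l$ show that

$$(\phi D^lX)(0)=O(S^{k-l})\ \text{ for all }l\ge l_0\quad\Longrightarrow\quad D^lX(0)=O(S^{k-l})\ \text{ for all }l\ge l_0. \tag{3}$$

**Lemma 2:**

The integers $k_j$, $j\in\Lambda$, can be lowered, and $S$ replaced by $S^c$, so that (1) still holds and

$$\sum_{t\ge0}(1+t)^{k_j}v_j(t)=O(1)\quad(j\notin\Lambda),\qquad\sum_{t\le L}v_j(t)=O(L^{-k_j})\quad(j\in\Lambda,\ L\ge1). \tag{4}$$

The new integers depend only on $A$ and $K$. For $j\in H$, $v_j(t)$ decays geometrically.

**Proof:**

Take $\chi=1$. Let $\mathcal O$ be the ring of real rational functions with no pole at $\sigma=1$. Put

$$\mathcal L=\{x(\sigma):Qx=0,\ D^{k_j}x_j\in\mathcal O\text{ for all }j\}.$$

The *leading vector* of $x\in\mathcal L$ has entries $(D^{k_j}x_j)|_{\sigma=1}$. Suppose no leading vector is strictly positive on $\Lambda$. Gordan's theorem then gives a nonzero $\lambda\ge0$, supported on $\Lambda$, that is orthogonal to all leading vectors. Lower $k_j$ by one wherever $\lambda_j>0$, and repeat.

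*The process stops.* Multiply the vector $x^*$ of section four by a power of $D$, so that it lies in $\mathcal L$. Its leading entries on $\Lambda$ are nonnegative, so they vanish wherever $\lambda_j>0$. Thus it stays in $\mathcal L$ after each step. This bounds the $k_j$ from below.

*Each step preserves (1), with $\sqrt S$ in place of $S$.* Use the exponents from before the step. The functional $D^{-1}\sum\lambda_jD^{k_j}x_j$ maps $\mathcal L$ into $\mathcal O$. Since $\mathcal L$ is a direct summand of $\bigoplus D^{-k_j}\mathcal O$, the functional can be written as $\sum b_jD^{k_j}x_j$ with $b_j\in\mathcal O$. So the row with entries $(\lambda_j-Db_j)D^{k_j}$ is a rational combination of the rows of $Q$.

Clear denominators, using a power of $D$ and a polynomial equal to $1$ at $\sigma=1$, and apply the row to $z$. It follows that, for certain polynomials $\beta_j(\sigma)$,

$$X=\sum\lambda_jF_j+D\sum\beta_jF_j$$

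is a polynomial in $t$ of bounded degree. By (2) and (3), $DX=O(1/S)$ on $[0,2\sqrt S]$.

Let $\theta$ be smooth, with values in $[0,1]$, equal to $1$ on $[0,1]$ and $0$ beyond $2$. Sum $DX$ against $t\theta(t/\sqrt S)$. The total is $O(1)$. Two summations by parts and (2) show that each term $D^2\beta_jF_j$ also contributes $O(1)$. Hence

$$\sum_j\lambda_j\sum_tt\,\theta(t/\sqrt S)\,DF_j(t)=O(1).$$

In the inner sum, the coefficient of $z_j(\tau)$ lies between $0$ and $C\tau^{-k_j}$. It is at least $c\tau^{-k_j}$ for $\tau\le\sqrt S$. The negative part of $z_j$ decays geometrically, so $\sum_{\tau\le\sqrt S}\tau^{-k_j}|z_j(\tau)|=O(1)$ wherever $\lambda_j>0$. This is the new form of (1).

*The prices.* Use induction on the level. A coordinate in $H$ belongs to an earlier level, where (4) holds in units of a larger rate. So its price decays geometrically in the present units. For $j\in P$, (4) follows from $u\bar y_0=\sum v_t\bar y_t$ and (4:4).

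Finally, take $x\in\mathcal L$ whose leading vector is positive on $\Lambda$. For small $\delta>0$, the sequence $x(1-\delta)\,(1-\delta)^t$ is a trajectory. So is each coefficient of its Laurent expansion in $\delta$. Subtract the principal part. For $j\notin\Lambda$, the remaining coordinate is $O((1+t)^{k_j})$, uniformly in $\delta$, by Taylor's theorem. For $j\in\Lambda$, nothing has been subtracted, and the coordinate is at least $c\delta^{-k_j}(1-\delta)^t$. Now (3:1) gives

$$\sum_tv_j(t)\,\delta^{-k_j}(1-\delta)^t=O(1)\qquad(j\in\Lambda).$$

Take $\delta=1/L$. ||

## 6. THE VALUE OF THE REMAINING STOCK

This section shows that, at suitable times, $z$ has nearly the same value as an infinite trajectory whose own value is nearly nonnegative.

Let $0<\eta<1/2$, and let $\gamma$ be a large fixed integer. Among $O(1/\eta)$ disjoint intervals of the form $[\sqrt L,L^\gamma]$, with $L\ge\eta^{-2}$, there is one on which

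$$\sum(1+t)^{k_j}v_j(t)\le\eta\quad(j\notin\Lambda),\qquad\sum(1+t)^{-k_j-1}|z_j(t)|\le\eta\quad(j\in\Lambda) \tag{1}$$

at every level. This follows from (5:1) and (5:4). The intervals fit into $[0,S]$ provided

$$S\ge\exp^{(2)}(C/\eta). \tag{2}$$

Assume (2), and fix such an $L$. In lemmas 3 and 4, replace $S$ by $L^\gamma$. The time $n$ ranges over $(n_0,n_0+L]$. Here $n_0$ is a constant multiple of $L$, large enough that the kernels applied near time $n_0$ involve only times beyond $L$.

Fix a level. Any trajectory $Z$ defined near $n$ satisfies the crude bound

$$|\langle Z\rangle_n|\le L^C\max_{|t-n|\le C}|Z_t|. \tag{3}$$

To see this, let $Z^+$ be $Z$ with the terms before time $n-C$ set to zero. The sequence $QZ^+$ has boundedly many nonzero terms, just before that time. Extend it by zeros, and solve $Qw=QZ^+$ by lemma 5(ii). Then $w$ is a trajectory on $[n,\infty)$, and $Z^+-w$ is one on $[0,n]$. Apply (3:1) and (5:4) to each.

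Let $m_E=\det Q_E$ denote the maximal minors of $Q$. Let $\Omega$ consist of $1$ and all zeros on the unit circle of the nonzero $m_E$. Let $\mathcal Q_\chi$ be the space of trajectories that vanish on $\Lambda$ and whose $j$th coordinate, for $j\notin\Lambda$, is $\chi^t$ times a polynomial of degree at most $k_j$. With $\delta=1/L$, put

$$\mathcal Af=\delta\sum_{t\le S/2}(1-\delta)^t\chi^{-t}f(t),\qquad\xi_j(\chi)=\delta^{k_j}\mathcal Az_j\quad(j\notin\Lambda).$$

By (5:1), $\xi_j(\chi)=O(1)$.

**Lemma 3:**

For each $|\chi|=1$ there is a $q^\chi\in\mathcal Q_\chi$ with the following properties.

(i) $q^\chi_j(t)=\chi^t\,\dfrac{t^{k_j}}{k_j!}\,\big(\xi_j(\chi)+O(1/L)\big)$ for $j\notin\Lambda$ and $t\ge L$.

(ii) If $\chi\in\Omega$ and $\phi$ is a kernel of scale $L$ at $\chi$, then $\langle\phi z\rangle_n=\phi(\chi)\langle q^\chi\rangle_n+O(\eta)$.

(iii) If $\chi\notin\Omega$, then $\langle q^\chi\rangle_n=O(\eta)$.

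For $\chi\notin\Omega$, the error terms in (i) and (iii) carry an extra factor $1/|m_0(\chi)|$, where $m_0$ is one fixed nonzero minor.

**Proof:**

*A parametrization.* Let $\operatorname{ord}$ denote the order of vanishing at $\chi$. Choose $E$ to maximize $\sum_{j\in E}k_j-\operatorname{ord}m_E$. Among the maximizers, take one with the fewest members in $\Lambda$. One choice serves for all $\chi\notin\Omega$, and its minor is $m_0$. Let $B$ be the set of the other columns. Write $m_E$ as a constant times $D^o\mu(\sigma)$, with $\mu(\chi)=1$.

Let $R$ be the rational matrix with $QR=0$ whose rows in $B$ form the identity. By Cramer's rule, $R_{ji}=\pm m_{E-j+i}/m_E$ for $j\in E$. The choice of $E$ gives $\operatorname{ord}R_{ji}\ge k_i-k_j$, with strict inequality if $j\in\Lambda$ and $i\notin\Lambda$. Fix an integer $\nu>\max k_j$. Then $M=\mu R\operatorname{diag}(D^{\nu-k_i})$ is a polynomial matrix with $QM=0$, and

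$$\operatorname{ord}M_{ji}\ge\nu-k_j,\qquad\text{strictly if }j\in\Lambda,\ i\notin\Lambda. \tag{4}$$

For $i\in B$, define $G_i$ so that

$$D^{\nu-k_i}G_i=z_i,\qquad D^\nu G_i=F_i.$$

To do so, solve the first equation if $i\notin\Lambda$ and the second if $i\in\Lambda$, with zero initial values. Also put $G^0_i(t)=(-1)^\nu\binom t\nu\chi^t\mathcal AF_i$, so that $D^\nu G_i^0=\chi^t\mathcal AF_i$.

For a sequence $f$ of polynomial growth with bounded initial values, summation by parts gives

$$\mathcal A(Df)=-\frac\delta{1-\delta}\mathcal Af+O(\delta). \tag{5}$$

Hence $\mathcal AF_i=O(1)$ for $i\notin\Lambda$. For $i\in\Lambda$, $F_i$ is bounded, and by (1) it is $O(\eta)$ after time $\sqrt L\le\eta L$. Together with (5:1), these facts show that on $[0,CL]$

$$G_i,\ G^0_i=O(L^\nu),\qquad\text{with an extra factor }\eta\text{ if }i\in\Lambda. \tag{6}$$

*Definition of $q^\chi$.* The trajectory $q=\mu z-MG$ has bounded initial values. Cramer's rule gives $m_Ez=(m_ER)z_B$, and therefore $D^oq=0$. If $\chi\notin\Omega$, then $o=0$ and $q=0$; put $q'=0$.

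Let $\chi\in\Omega$. By (4), for $l\ge\max(k_j,0)$ the sequence $D^lq_j$ is $D^{l-k_j}$ applied to a polynomial combination of the $F_i$. By (5:2) and (5:3), $D^lq_j(0)=O(1/S)$ for every $l\ge0$ with $l>k_j$. In the finite dimensional space of trajectories annihilated by $D^o$, the vanishing of these coefficients defines $\mathcal Q_\chi$. So the coefficients of $q$ are within $O(1/S)$ of those of some $q'\in\mathcal Q_\chi$.

In both cases put $q^\chi=q'+MG^0$. By (4), it lies in $\mathcal Q_\chi$. Its coefficients are bounded.

*Proof of (i).* Apply $\mathcal AD^{k_j}$ to coordinate $j$ of the identity

$$\mu z-q^\chi=M(G-G^0)+(q-q').$$

By (4) and (5), the right side gives $O(\delta)$, and $\mu z$ gives $(-1)^{k_j}\xi_j(\chi)+O(\delta)$. This identifies the leading coefficient of $q_j^\chi$, and (i) follows.

*Proof of (ii) and (iii).* Let $G'$ be either $G^0$ or a kernel of scale $L$ applied to $G$. On $[n,n+2L]$, (6) gives $D^lG'_i=O(L^{\nu-l})$ for each $l\ge0$, with an extra factor $\eta$ if $i\in\Lambda$. Multiply $G'$ by a smooth cutoff $\theta$ that is $1$ on $[n,n+L/2]$ and $0$ after $n+L$. By Leibniz' rule, the bounds persist.

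The sequence $M(\theta G')$ is a trajectory on $[n,\infty)$. It equals $MG'$ at time $n$ and vanishes after $n+L$. By (4), its coordinate $j$ is $O(L^{k_j})$, and it is $O(\eta L^{k_j})$ if $j\in\Lambda$. Sum it against $v$, using (1) outside $\Lambda$ and (5:4) on $\Lambda$. This gives

$$\langle MG'\rangle_n=O(\eta). \tag{7}$$

The case $G'=G^0$ proves (iii). For $\chi\notin\Omega$, the only quantities not bounded uniformly in $\chi$ are the coefficients of $\mu$ and $M$. These are $O(1/|m_0(\chi)|)$, and they enter linearly.

For (ii), choose a polynomial $\tilde\mu$ with $\mu\tilde\mu\equiv1\pmod{D^\gamma}$, and put $\phi'=\tilde\mu\phi$. Near time $n$,

$$\phi z=M\phi'G+\phi'q'+O(L^{C-\gamma}),$$

where the exponent $C$ does not depend on $\gamma$. For large $\gamma$, (3) and (7) give $\langle\phi z\rangle_n=\langle\phi'q'\rangle_n+O(\eta)$.

The trajectory $\phi'q'-\phi(\chi)q'$ vanishes on $\Lambda$. Its other coordinates are $O(Lt^{k_j-1})$ for $t\ge n$. By (1) and (5:4), its value at time $n$ is $O(\eta+L/S)$. Finally, $\langle q'\rangle_n=\langle q^\chi\rangle_n+O(\eta)$ by (7). ||

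The next lemma shows that the rest of $z$ has almost no value.

**Lemma 4:**

There are kernels $\phi_\omega$ of scale $L$ at the points $\omega\in\Omega$, with $\phi_\omega(\omega)=1+O(1/L)$, such that the average over $n$ of $\langle z-\sum_\omega\phi_\omega z\rangle_n$ is $O(\sqrt\eta)$.

**Proof:**

Put $w_j=L^{k_j}$ for $j\notin\Lambda$, and $w_j=\sqrt\eta\,L^{k_j}$ for $j\in\Lambda$. By (1), (5:1) and (5:4),

$$\sum_{L\le t\le CL}|z_j(t)|=O(Lw_j),\qquad w_j\sum_{L\le t\le CL}v_j(t)=O(\sqrt\eta). \tag{8}$$

Let $W=\operatorname{diag}(w_j)$ and $Q^*(\sigma)=Q(1/\sigma)^{\mathsf T}$. Define

$$\Pi=I-W^2Q^*(QW^2Q^*)^{-1}Q,\qquad\Delta=\det(QW^2Q^*)=\sum_E\Big(\prod_{j\in E}w_j^2\Big)m_E(\sigma)m_E(1/\sigma).$$

On the unit circle $W^{-1}\Pi W$ is an orthogonal projection, so $|\Pi_{ji}|\le w_j/w_i$. The entry $\Pi_{ji}$ is rational of bounded degree. Its real and imaginary parts therefore have boundedly many monotone pieces on the circle, and its total variation is $O(w_j/w_i)$.

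Suppose $|\chi|=1$, $\chi\notin\Omega$ and $|\zeta-\chi|\le c\operatorname{dist}(\chi,\Omega)$. Factoring the nonzero minors shows that each ratio $m_E(\zeta)m_E(1/\zeta)/|m_E(\chi)|^2$ is within $1/2$ of $1$. Hence $\Delta(\zeta)\ne0$. Thus, uniformly in $W$, every nonzero root of $\Delta$ satisfies

$$\operatorname{dist}(\zeta,\Omega)\le C\,\big|1-|\zeta|\big|. \tag{9}$$

List these roots with multiplicity, and add the points of $\Omega$ to the list. For each listed $\zeta$ put

$$f_\zeta(\sigma)=\sum_\tau\psi_L(\tau)(\sigma/\zeta)^{\pm\tau},$$

with the plus sign if $|\zeta|\ge1$ and the minus sign otherwise. Let $\omega\in\Omega$ be nearest to $\zeta$, and let $\beta=(\omega/\zeta)^{\pm1}$. By (9), $|1-\beta|\le C(1-|\beta|)$. So the $l$th differences of $\beta^\tau$ are $O(L^{-l})$ for $\tau\ge L/5$. Therefore $f_\zeta$ is a kernel of scale $L$ at $\omega$.

Put $g=\prod(1-f_\zeta)$. A kernel remains a kernel when multiplied by any $f_\zeta$. Expanding the product therefore gives $g=1-\sum\phi_\omega$, with $\phi_\omega$ a kernel at $\omega$. A kernel at $\omega$ is $O(1/L)$ at the other points of $\Omega$, and $g$ vanishes on $\Omega$. So $\phi_\omega(\omega)=1+O(1/L)$.

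Two summations by parts bound the derivative of a kernel on the circle by $C\min(L,L^{-1}|\sigma-\omega|^{-2})$. Hence $g$ is bounded and has bounded total variation.

Since $f_\zeta(\zeta)=1$, $\Delta$ divides $g$. Thus $g\Pi=\sum\Gamma_\tau\sigma^\tau$ is a Laurent polynomial matrix with exponents $O(L)$. It satisfies $Q\,g\Pi=0$ and $(g\Pi)z=gz$. The bounds on total variation give

$$|\tau|\,|(\Gamma_\tau)_{ji}|=O(w_j/w_i). \tag{10}$$

Let $\theta(t)$ be the fraction of the times $n\in(n_0,n_0+L]$ that exceed $t$. The sequence $Z=(g\Pi)(\theta z)$ is a trajectory. It equals $gz$ at a time $n_0-O(L)$, and it vanishes after a time $n_0+O(L)$. Write $Z=\theta\cdot(gz)+e$, where

$$e_t=\sum_\tau\Gamma_\tau\,\big(\theta(t+\tau)-\theta(t)\big)\,z_{t+\tau}.$$

By (8) and (10), $e_j(t)=O(w_j)$. Apply (3:1) to $Z$ and to $gz$, starting from the time at which they agree. It shows that the average of $\langle gz\rangle_n$ equals $\sum v_te_t$. By (8), this is $O(\sqrt\eta)$. ||

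**Proof of proposition 1:**

Lemmas 3 and 4 show that, on average over $n$,

$$\langle z\rangle_n=\sum_{\omega\in\Omega}\langle q^\omega\rangle_n+O(\sqrt\eta). \tag{11}$$

The sum $\sum q^\omega$ need not be nearly nonnegative. We correct it by Bochner–Fejér summation.

The multiplicative group generated by $\Omega$ is a finite group times a free abelian group. Let $\Phi$ be the set of its elements whose free exponents lie in $[0,N)$. Put $\kappa_\chi=|\Phi\cap\chi\Phi|/|\Phi|$. Then

$$\sum_\chi\kappa_\chi\chi^t=\frac1{|\Phi|}\Big|\sum_{\chi\in\Phi}\chi^t\Big|^2\in[0,|\Phi|],\qquad\kappa_\omega=1-O(1/N)\quad(\omega\in\Omega).$$

Only $O(N^C)$ of the $\kappa_\chi$ are nonzero. For those with $\chi\notin\Omega$, Liouville's inequality gives $|m_0(\chi)|\ge e^{-CN}$.

Let $\hat q=\sum\kappa_\chi q^\chi$. This infinite trajectory vanishes on $\Lambda$. For $j\in P$, the negative part of $z_j$ is summable, so

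$$\sum_\chi\kappa_\chi\chi^t\xi_j(\chi)=\delta^{k_j+1}\sum_\tau(1-\delta)^\tau z_j(\tau)\sum_\chi\kappa_\chi\chi^{t-\tau}\ \ge\ -C|\Phi|/L.$$

By lemma 3(i), $\operatorname{Re}\hat q_j(t)\ge-e^{CN}t^{k_j}/L$ for $j\in P$ and $t\ge L$. On $H$ the prices decay geometrically. Thus (3:1) and (5:4) give

$$\operatorname{Re}\langle\hat q\rangle_n\ge-e^{CN}/L.$$

For $\omega\in\Omega$ we have $\langle q^\omega\rangle_n=O(1)$, by lemma 3(i) and (5:4). With lemma 3(iii), this gives

$$\langle\hat q\rangle_n=\sum_{\omega\in\Omega}\langle q^\omega\rangle_n+O(1/N+e^{CN}\eta).$$

Take $\eta=e^{-C_0N}$ with $C_0$ large. By (11), the average of $\langle z^i\rangle_n$ is then at least $-C/N$, at every level.

The last term in (4:5) has geometrically small value. Indeed, after a bounded time it vanishes on $I_{h+1}$, and on the other coordinates (5:4) applies at level $h$. Averaging the inequality $uy_0\ge\langle y\rangle_n$ over $n$ now gives $uy_0\ge-C/N$.

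It remains to meet (2). The horizon available after lemma 2 is $S\ge c(\log^{(h)}T)^c$. Condition (2) holds with $N=\lfloor c\log^{(3)}S\rfloor$. By lemma 1, this is at least $c\log^{(r+3)}T$. ||

## 7. APPENDIX

The following two lemmas are used in sections four and six.

**Lemma 5:**

Let $R$ be a fixed polynomial matrix. On $t\ge0$, the equation $R(\sigma)w=f$ is solvable exactly when $\ell(\sigma)f=0$ for every polynomial row $\ell$ with $\ell R=0$. Suppose the equation is solvable on a finite or infinite initial interval.

(i) If $f_t=O((1+t)^C\rho^t)$ for a fixed $\rho>0$, then some solution has a bound of the same form.

(ii) If the interval is infinite, $|f|\le1$, and $f$ vanishes outside $[n-C,n+C]$, then some solution is $O(n^C)$ for $t\le n$ and decays geometrically in $t-n$ afterwards.

**Proof:**

The Smith normal form gives the solvability criterion. It also reduces the system to a bounded number of successive scalar equations $(\sigma-\zeta)w=f$. Each of these can be summed forward from time zero or backward from the end of the interval. For (i), sum forward exactly when $|\zeta|\le\rho$. For (ii), sum forward exactly when $|\zeta|<1$. If the data are real, take real parts. ||

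**Lemma 6:**

Let $0\le\rho<1$, and let every number in $(\rho,1)$ be clear for $I$. Let $y$ be a nonnegative trajectory on $[0,S]$ with $\sum_ty_j(t)=O(1)$ for $j\in I$. Then

$$y_j(t)=O\big(e(t)+S^{-c}\big)\qquad(j\in I,\ t\le S^c).$$

Here $e(t)=(1+t)^C\rho^t$ if $\rho>0$. If $\rho=0$, $e$ is the indicator of a bounded initial interval.

**Proof:**

We first find one $a\in\mathcal N(I)$ that is positive on $I$ throughout $(\rho,1)$. Gordan's theorem over $\mathbb R(\sigma)$ gives members $a^0$ and $a^1$ that are positive just to the right of $\rho$ and just to the left of $1$, respectively. Otherwise the nearby numbers would not be clear. For large $k$, the row

$$a^*=(1-\sigma)^ka^0+(\sigma-\rho)^ka^1$$

has its $I$ entries at least $f=(1-\sigma)^k(\sigma-\rho)^k$ near both ends of the interval. A partition of unity on the compact remainder gives finitely many $a^{(l)}\in\mathcal N(I)$, and continuous functions $b_l$ on $[\rho,1]$, such that $a^*/f+\sum b_la^{(l)}\ge1$ on $I$ throughout $(\rho,1)$. Approximate the $b_l$ uniformly by polynomials and multiply by $f$. This produces $a$.

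By Bernstein's theorem,

$$a_j=\sum_{l=0}^rc_{jl}(1-\sigma)^l(\sigma-\rho)^{r-l},$$

where $c_{jl}\ge0$ and, for each $j\in I$, some $c_{jl}>0$. Define the operator $Jx(t)=\sum_{\tau<t}\rho^{t-1-\tau}x(\tau)$. Put $D=1-\sigma$ and $Y_l=\sum_jc_{jl}J^ly_j$. The $Y_l$ are nonnegative and have bounded sums. Since $(\sigma-\rho)J$ is the identity,

$$(\sigma-\rho)^r\sum D^lY_l=a(\sigma)y=0.$$

Therefore

$$\sum_{l=0}^rD^lY_l(t)\le C\big(e(t)+1/S\big). \tag{1}$$

Suppose $r\ge1$. Because the sums are bounded, there is an $S'\in[\sqrt S,2\sqrt S]$ such that every $Y_l$ is $O(1/S')$ on $[S',S'+r]$. Sum (1) from $t$ to $S'-1$. With $Y'(t)=Y_1(t)+\sum_{t\le\tau<S'}Y_0(\tau)$, the result is

$$Y'+DY_2+\dots+D^{r-1}Y_r\le C\big(e(t)+1/S'\big)\qquad(t<S').$$

Summing once more shows that $Y'$ has a bounded sum, because the other terms telescope. So we have (1) again, with $r-1$ and $S'$ in place of $r$ and $S$. Moreover $Y'\ge Y_0+Y_1$.

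After $r$ such steps, $\sum_lY_l(t)=O(e(t)+S^{-c})$ for $t\le S^c$. Since $J^ly_j(t+l)\ge y_j(t)$, the lemma follows. ||

## REFERENCES

[1] Ahmadi, A. A., and O. Günlük, "Robust-to-Dynamics Optimization," arXiv:1805.03682, (2018).

[2] D'Costa, J., E. Lefaucheux, E. Neumann, J. Ouaknine, and J. Worrell, "Bounding the Escape Time of a Linear Dynamical System over a Compact Semialgebraic Set," arXiv:2207.01550, (2022).

[3] Einsiedler, M., R. Mouat, and S. Tuncel, "When Does a Submodule of $(\mathbb R[x_1,\dots,x_k])^n$ Contain a Positive Element?" Monatshefte für Mathematik, Vol. 140, (2003).

[4] Grinold, R. C., "Approximation of Optimal Solutions for Infinite Horizon Linear Programs," ORC 74-35, Operations Research Center, University of California, Berkeley, (December 1974).

[5] Grinold, R. C., "Finite Horizon Approximations of Infinite Horizon Linear Programs," Mathematical Programming, Vol. 12, (1977).

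[6] Grinold, R. C., "Convex Infinite Horizon Programs," Mathematical Programming, Vol. 25, (1983).

[7] Karimov, T., J. Ouaknine, and J. Worrell, "Termination is Decidable for Linear Constraint Loops over the Reals," arXiv:2612.11770, (December 2026).

[8] Powers, V., and B. Reznick, "Polynomials That Are Positive on an Interval," Transactions of the American Mathematical Society, Vol. 352, (2000).

[9] Schrijver, A., "Theory of Linear and Integer Programming," Wiley, Chichester, (1986).

[10] Waldschmidt, M., "Diophantine Approximation on Linear Algebraic Groups," Springer, Berlin, (2000).

[11] Walker, S. C., "Evaluating End Effects for Linear and Integer Programs Using Infinite-Horizon Linear Programming," Dissertation, Naval Postgraduate School, Monterey, (March 1995).
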